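# Optimal Composition of Differential Privacy in Continuous Data Release under Temporal Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user's data evolve as a Markov chain, each differentially private (DP) release also reveals something about her data at other times. Cao, Yoshikawa, Xiao and Xiong bounded the largest likelihood ratio that can result. That ratio may come from an extremely unlikely sequence of outputs, so we study the whole $(\alpha,\delta)$ privacy profile of this temporal privacy leakage. First, we prove an optimal composition theorem. For every finite Markov chain, it gives the exact worst-case profile of the initial state under adaptively chosen pure DP, Gaussian, or add/remove $f$-DP releases. Second, we give a sampling algorithm that evaluates the profile. Third, we show that for $\delta>0$ the leakage stays bounded over time if and only if the mixing time $\tau$ is finite. For small $\alpha$ and $\delta$ with $\log(4/\delta)\le2\tau$, the best constant budget per release is $\Theta(\alpha/\sqrt{\tau\log(1/\delta)})$ for every chain, while any guarantee with $\delta=0$ requires $O(\alpha/\tau)$.

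## 1 Introduction

Location services, wearable devices and smart meters publish statistics about the same people many times a day. A common safeguard is to make each release $\epsilon$-DP [2]. Consecutive values of one person are correlated, however, so many releases carry evidence about a single moment.

Cao et al. [1] call this effect *temporal privacy leakage* (TPL) and analyze it for Markov chains. They determine how much leakage survives one transition [1, Theorem 5], iterate this value over time, and compute the limit [1, Theorem 11]. Their guarantee must hold for every output sequence, which can be expensive.

**Example 1.** A user switches between two locations with probability $10^{-5}$ per step, and the server wants leakage at most $\alpha=1$ forever. The recursion of [1] allows $\epsilon\approx1.04\cdot10^{-5}$ per release. It accounts for sequences in which the noise points the same way for tens of thousands of steps. If an additive slack $\delta=10^{-6}$ is accepted, Theorem 4 below allows $\epsilon=2.1\cdot10^{-4}$. The Laplace noise is then twenty times smaller.

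Two lines of work come close to this problem. The first converts DP into guarantees for correlated data [3], [4], [5], with exact answers for certain binary models [6], [7]. These results have $\delta=0$. The second gives optimal $(\alpha,\delta)$ composition theorems [8], [9], [10]. These compare two fixed inputs at each step, so they cannot use the fact that a chain forgets its starting point. In our problem each hypothesis is a mixture of trajectories, and the most revealing query can depend on the earlier outputs. We address three questions.

- What is the worst-case privacy profile under temporal correlations? (Section 3)
- How can it be evaluated? (Section 4)
- Which budgets keep it bounded on an unlimited stream? (Section 5)

### 1.1 Contributions

First, we determine the worst case exactly (Theorem 1). It is attained by a rule that asks, at each step, a noisy yes/no question about the sign of one vector. The chain may be time-inhomogeneous, and the budgets may vary. Both [1, Theorem 5] and the optimal composition theorem for pure DP [8], [9] are special cases. We obtain exact forward and backward profiles and combine them into a bound on TPL (Theorem 2).

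Second, we give an unbiased estimator of these profiles that costs $O(n^2T)$ operations per sample, for $n$ states and $T$ releases (Theorem 3).

Third, we characterize when the supremum of TPL over time is finite, and we bound it from both sides in terms of the mixing time (Theorem 4). In the range of Corollary 2, this determines the best constant budget up to an absolute constant.

The combined bound of Theorem 2 is not claimed to be exact for every chain and every $\delta$. Section 3.5 states what remains open. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Differential Privacy

Fix a target user with values in $[n]$, where $n\ge2$, and fix the data of everyone else. A mechanism is then a *channel* $M=(M_x)_{x\in[n]}$, where $M_x$ is the output law when the target has value $x$.

**Definition 1.** We consider three kinds of classes of channels. Each class comes with a pair of laws $(p,q)$.

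- **(P) Pure $\epsilon$-DP**, $\epsilon>0$, as in [1]. Here $M_x\le e^\epsilon M_y$ for all $x,y$. The pair is $p(r)=(1+\eta r)/2$ and $q(r)=(1-\eta r)/2$ on $r\in\{\pm1\}$, with $\eta=\tanh(\epsilon/2)$.
- **(G) Gaussian.** Here $M_x=N(\theta_x,I_d)$ in any dimension $d$, with $\|\theta_x-\theta_y\|_2\le\epsilon$. The pair is $p=N(\epsilon/2,1)$ and $q=N(-\epsilon/2,1)$.
- **(A) Add/remove $f$-DP**, for a symmetric trade-off function $f$ [10]. There is a law $\nu$, the output law without the target, such that every test between $\nu$ and any $M_x$ with type I error $u$ has type II error at least $f(u)$. Put $\ell(u)=-f'(1-u)$. On $(0,1)$, the laws $p$ and $q$ have densities $\ell(u)$ and $\ell(1-u)$. Each puts its remaining mass $1-f(0)$ on an extra point of its own.

Class (A) includes approximate DP under add/remove adjacency.

For $S\subseteq[n]$, let $M^S$ be the channel with $M^S_x=p$ for $x\in S$ and $M^S_x=q$ otherwise. It belongs to the class; in (A), take $\nu$ uniform on $(0,1)$. In (P) and (G), it is equivalent to counting the users in $S$ with two-sided geometric or Gaussian noise, respectively.

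### 2.2 Privacy Leakage

For two laws $Q,Q'$ and $\lambda\ge0$, let
$$H_\lambda(Q,Q')=\int(dQ-\lambda\,dQ')_+=\sup_A\,[Q(A)-\lambda Q'(A)].$$
Thus $H_{e^\alpha}(Q,Q')\le\delta$ says that $Q(A)\le e^\alpha Q'(A)+\delta$ for every event $A$. We call $\lambda\mapsto H_\lambda$ a *privacy profile*.

### 2.3 Problem Setting

The target has values $l^1,\dots,l^T$. Each $l^s$ is released once, with fresh randomness, through a channel from a prescribed class $\mathcal C_s$ of Definition 1. An *analyst* chooses each channel after seeing the previous outputs. The *transcript* consists of all choices and outputs. Channels fixed in advance, as in [1], are a special case.

Output spaces are standard Borel, and choices are measurable. By convexity of $H_\lambda$, it suffices to consider deterministic analysts. Vectors are row vectors, and Table 1 lists our notation.

**Table 1. Notation.**

| Symbol | Meaning |
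|---|---|
| $\mathbf e_x$ | unit vector of state $x$ |
| $z^+,z^-$ | coordinatewise positive and negative parts, $z=z^+-z^-$ |
| $z\circ y$ | coordinatewise product |
| $M(r)$ | vector of densities $(M_x(r))_x$ with respect to a common measure $dr$ |
| $W_0(z)$ | $(\sum_xz_x)_+$ |

## 3 Analyzing Temporal Privacy Leakage

### 3.1 The Adversary and Its Profiles

The adversary of [1] knows the other users' data and the transition matrices
$$P^F_s(x,y)=\Pr(l^s=y\mid l^{s-1}=x),\qquad P^B_s(x,y)=\Pr(l^s=y\mid l^{s+1}=x).$$
We use only the following property: given $l^t$, the future and the past are independent Markov chains with these matrices.

**Definition 2.** Fix a time $t$ and values $a\ne b$. Let $Q_a,Q_b$ be the laws of the transcript given $l^t=a$ and $l^t=b$. Each of the following profiles is the supremum of $H_\lambda(Q_a,Q_b)$ over analysts.

- The *forward profile* $F(\lambda)$: the values $l^t,\dots,l^T$ are released, in any order.
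- The *backward profile* $B(\lambda)$: the values $l^1,\dots,l^{t-1}$ are released, in any order.
- The *temporal profile* $\Delta(\lambda)$: all values are released, in chronological order.

Let $\mathrm{TPL}_\delta(t)$ be the least $\alpha\ge0$ with $\Delta(e^\alpha)\le\delta$ for all $a\ne b$, or $\infty$ if there is none.

For $\delta=0$ this is the leakage defined in [1], maximized over the mechanisms.

### 3.2 The Optimal Composition Theorem

For a class with pair $(p,q)$, define
$$\Phi_r(z)=p(r)z^+-q(r)z^-.$$
This equals $z\circ M^S(r)$ for $S=\{x:z_x>0\}$. A release and a transition matrix $P$ act on functions $W:\mathbb R^n\to[0,\infty)$ by
$$(\mathsf RW)(z)=\int W(\Phi_r(z))\,dr,\qquad(\mathsf PW)(z)=W(zP).$$
Subscripts indicate which class or matrix is used.

**Theorem 1 (Optimal composition under temporal correlations).** *Let $X_0,\dots,X_m$ be a Markov chain on $[n]$ with transition matrices $P_1,\dots,P_m$. An analyst releases each $X_k$ once through a channel in $\mathcal C_k$, choosing both the order and the channels adaptively. Let $Q_x$ be the law of the transcript given $X_0=x$. For every $\mu\in\mathbb R^n$,*
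$$\max_{\text{analysts}}\int\Big(\sum_x\mu_x\,dQ_x\Big)_+=(\mathsf R_0\mathsf P_1\mathsf R_1\cdots\mathsf P_m\mathsf R_mW_0)(\mu).\tag{1}$$
*The maximum is attained by the following **sign rule**. Set $z_0=\mu$. For $k=0,\dots,m$, release $X_k$ through $M^{S_k}$ with $S_k=\{x:z_{k,x}>0\}$. If $k<m$, on output $r_k$ set $z_{k+1}=\Phi_{r_k}(z_k)P_{k+1}$.*

Apply the theorem to $l^t,l^{t+1},\dots$ with $\mu=\mathbf e_a-\lambda\mathbf e_b$, and to $l^{t-1},l^{t-2},\dots$ with $\mu=(\mathbf e_a-\lambda\mathbf e_b)P^B_{t-1}$. This gives both one-sided profiles.

**Corollary 1.** *For every $\lambda\ge0$,*
$$F(\lambda)=(\mathsf R_t\mathsf P^F_{t+1}\mathsf R_{t+1}\cdots\mathsf P^F_T\mathsf R_TW_0)(\mathbf e_a-\lambda\mathbf e_b),$$
$$B(\lambda)=(\mathsf P^B_{t-1}\mathsf R_{t-1}\cdots\mathsf P^B_1\mathsf R_1W_0)(\mathbf e_a-\lambda\mathbf e_b).$$

**Example 2.** Let $m=1$, with pure budgets $\log2$ and $\log5$, and let $\mu=\mathbf e_a-\mathbf e_b$. Let rows $a$ and $b$ of $P_1$ be $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. The two possible first outputs give $z_1=(\frac13,\frac16,-\frac16)$ and $z_1=(\frac16,-\frac16,-\frac13)$. The second question is therefore $S_1=\{1,2\}$ or $S_1=\{1\}$. The four final sums are $\pm\frac{14}{36}$ and $\pm\frac2{36}$, so (1) equals $4/9$.

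Optimal composition that ignores the transition gives $2/3$. Coupling the two chains in the middle state, and composing optimally in each case, gives $1/2$.

An analyst might hope to gain by first locating the user inside $S_k$ and then asking sharper questions. Convexity of the value function does not exclude this, so the proof keeps track of a second property.

**Definition 3.** Let $\mathcal W$ be the set of functions $W:\mathbb R^n\to[0,\infty)$ that are convex, positively homogeneous and supermodular. Supermodular means that $W(y\vee z)+W(y\wedge z)\ge W(y)+W(z)$.

For convex $W$, supermodularity is equivalent to *directional convexity*:
$$W(z+v+w)+W(z)\ge W(z+v)+W(z+w)\qquad(z\in\mathbb R^n,\ v,w\ge0).\tag{2}$$
Indeed, supermodularity is the case of (2) in which $v$ and $w$ have disjoint supports. Conversely, the second difference in (2) telescopes into second differences along pairs of coordinate directions. These are nonnegative by supermodularity for different coordinates, and by convexity for equal ones.

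**Lemma 1 (One release).** *For $W\in\mathcal W$, $z\in\mathbb R^n$ and any class $\mathcal C$ of Definition 1,*
$$\max_{M\in\mathcal C}\int W(z\circ M(r))\,dr=(\mathsf RW)(z).$$

**Lemma 2 (Closure).** *The set $\mathcal W$ contains $W_0$. It is closed under $\mathsf R$, and under $W\mapsto W(\,\cdot\,A)$ for every nonnegative matrix $A$.*

The two properties depend on each other. Supermodularity makes the sign question optimal, and this makes $\mathsf RW$ convex. Convexity then carries supermodularity through the next transition.

### 3.3 Composing Backward and Forward Leakage

Each profile $F$ can be written as $F(\lambda)=\mathbb E(1-\lambda e^{-Z_F})_+$ for a random variable $Z_F\in(-\infty,\infty]$ (Appendix C). This is the privacy loss variable used in accounting with dominating pairs [11]. For independent $Z_B$ and $Z_F$, put
$$(B\star F)(\lambda)=\mathbb E(1-\lambda e^{-Z_B-Z_F})_+.$$

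**Theorem 2.** *We have $\Delta\le B\star F$. In particular,*
$$\Delta(e^{\alpha_1+\alpha_2})\le B(e^{\alpha_1})+F(e^{\alpha_2}).\tag{3}$$
*The bound is sharp in the following senses, each witnessed by channels fixed in advance.*

1. *If $n=2$, then $\Delta=B\star F$.*
2. *If all classes are pure and $\bar\epsilon=\sum_s\epsilon_s\le1$, then $B\star F-\Delta\le C\bar\epsilon^{\,2}$ for an absolute constant $C$.*
3. *If all classes are pure, then $\Delta$ and $B\star F$ vanish at the same $\lambda$.*

With equal budgets, $\Delta(1)\ge\tanh(\epsilon/2)$. Hence for fixed $T$, part 2 makes the bound exact to first order in $\epsilon$ for every chain. By part 3, at $\delta=0$ it is never worse than any other bound that is valid for all $\epsilon_s$-DP releases.

### 3.4 Connection with Earlier Theorems

If every $P_k$ is the identity and $\mu=\mathbf e_a-\lambda\mathbf e_b$, then (1) is $H_\lambda$ of the product of the pairs $(p_k,q_k)$. For pure DP, this is the optimal composition theorem of [8], [9].

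Now take one transition $P$ followed by one $\epsilon$-DP release, and put $z=P(a,\cdot)-\lambda P(b,\cdot)$. The value (1) is zero exactly when $e^\epsilon\sum_{x\in S}z_x+\sum_{x\notin S}z_x\le0$ for all $S$. Equivalently,
$$\lambda\ge\max_S\frac{P(a,S)(e^\epsilon-1)+1}{P(b,S)(e^\epsilon-1)+1}.$$
The right side is the value in [1, Theorem 5]. That theorem thus locates the first zero of the one-step profile, while Theorem 1 gives the whole profile for any number of steps.

### 3.5 Discussion

The forward profile is attained in chronological order. The backward profile is attained by an analyst who queries stored snapshots from newest to oldest, and for chronological analysts it is an upper bound. The best questions on each side can also depend on $\lambda$. For these two reasons, we do not have an exact formula for $\Delta$ in general.

We also leave open the exact worst case for approximate DP under replacement adjacency. Such mechanisms lie in class (A) with $\nu=M_1$, so (1) is a valid upper bound for them.

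## 4 Calculating Temporal Privacy Leakage

Exact accounting is #P-hard already for identity matrices and unequal pure budgets [9]. However, Theorem 1 reduces an optimization over all analysts to a single explicit experiment. That experiment can be sampled, as in Monte Carlo privacy accounting [13].

> **Algorithm 1: Sample the worst-case profile.**
> **Input:** probability vectors $\pi,\pi'$; $\lambda\ge0$; the matrices and classes of Theorem 1.
> 1. Set $v\leftarrow\pi$ and $w\leftarrow\lambda\pi'$. Draw $x\sim\pi$.
> 2. For $k=0,\dots,m$:
>    - Set $S\leftarrow\{y:v_y>w_y\}$. Draw $r\sim M^S_x$, using the pair of $\mathcal C_k$.
>    - Set $v\leftarrow v\circ M^S(r)$ and $w\leftarrow w\circ M^S(r)$.
>    - If $k<m$, draw a new $x$ from $P_{k+1}(x,\cdot)$, and set $v\leftarrow vP_{k+1}$ and $w\leftarrow wP_{k+1}$.
> 3. Return $(1-\sum_yw_y/\sum_yv_y)_+$.

**Theorem 3.** *Let $V$ be the value (1) at $\mu=\pi-\lambda\pi'$. The output of Algorithm 1 lies in $[0,1]$ and has mean $V$. For $\gamma,\beta,\delta\in(0,1)$, the average of $\lceil3\gamma^{-2}\delta^{-1}\log(2/\beta)\rceil$ independent runs is within $\gamma\max(V,\delta)$ of $V$ with probability at least $1-\beta$.*

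**Complexity.** One run uses $O(n^2(m+1))$ arithmetic operations and $O(m+1)$ samples and evaluations of $p$ and $q$.

## 5 Bounding Temporal Privacy Leakage

In this section $P^F$, $P^B$ and the class do not depend on time. The *mixing time* $\tau$ is the least $k\ge1$ such that any two rows of $(P^F)^k$, and any two rows of $(P^B)^k$, are within total variation distance $1/2$. We set $\tau=\infty$ if there is no such $k$. Let
$$\mathrm{TPL}^*_\delta=\sup_T\max_{t\le T}\mathrm{TPL}_\delta(t).$$

The next lemma says that moving a release closer to the secret can only help the adversary. It lets us treat $\tau$ steps as one block.

**Lemma 3.** *For $W\in\mathcal W$, we have $\mathsf{PR}W\le\mathsf{RP}W$.*

**Theorem 4 (Supremum over time).** *Let every release be in class (P), or every release in class (G), with parameter $\epsilon>0$. Let $0<\delta<1$ and $\Lambda=\log(4/\delta)$.*

1. *If $\tau=\infty$, then $\mathrm{TPL}^*_\delta=\infty$.*
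2. *If $\tau<\infty$, then*
$$\mathrm{TPL}^*_\delta\le4\epsilon\sqrt{2\tau\Lambda}+4\tau\epsilon^2(\Lambda+1).\tag{4}$$
3. *If $\tau<\infty$ and the class is (P), then, with $\eta=\tanh(\epsilon/2)$,*
$$e^{\mathrm{TPL}^*_\delta}-1\ge\tfrac13\min\Big\{\tfrac25,\ \eta\tau,\ \eta\sqrt{\tau\Lambda/2}\Big\}-(4\delta)^{1/4}.\tag{5}$$
*Inequality (5) also holds for $\delta=0$ and $\Lambda=\infty$.*

*The lower bounds use channels fixed in advance.*

**Example 3.** For the matrix $\begin{pmatrix}0.8&0.2\\0&1\end{pmatrix}$ studied in [1], the supremum in [1, Theorem 11] is infinite when $\epsilon>\log(1/0.8)$. Here $\tau=4$, so (4) is finite for every $\epsilon$ and every $\delta>0$.

**Corollary 2 (Best constant budget).** *Let $\tau<\infty$ and $0<\alpha\le1/20$. Let $\epsilon^*(\alpha,\delta)$ be the supremum of the pure budgets for which $\mathrm{TPL}^*_\delta\le\alpha$. If $0<\delta\le\alpha^4/4$ and $\Lambda\le2\tau$, then*
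$$\frac{\alpha}{6\sqrt{\tau\Lambda}}\le\epsilon^*(\alpha,\delta)\le\frac{18\,\alpha}{\sqrt{\tau\Lambda}}.$$
*In contrast, $\epsilon^*(\alpha,0)\le7\alpha/\tau$.*

In this range, a server can run arbitrary pure DP mechanisms with budget $\alpha/(6\sqrt{\tau\Lambda})$ indefinitely. For every chain, this budget is $\Omega(\sqrt{\tau/\Lambda})$ times the largest one that a general conversion from $\epsilon$-DP with $\delta=0$ can allow. None of the constants depends on $n$.

## 6 Related Work

Our guarantee is an approximate form of Pufferfish privacy [12]. For Markov priors, pure guarantees come from the Markov Quilt Mechanism [3], from the bounds of Lange et al. [4], and from the influence curves of Bai et al. [5]. Ghosh and Kleinberg [6] find the exact pure leakage for positively affiliated bits. Chakrabarti et al. [7] and Massny et al. [17] optimize local mechanisms on binary chains. The results of [3]–[6] allow mechanisms that read the whole trajectory at once, whereas we use the snapshot-by-snapshot structure of [1].

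Among relaxed guarantees, Pierquin et al. [15] calibrate additive noise for Rényi Pufferfish privacy. Deng and Vidyashankar [16] use couplings to obtain total variation guarantees that improve with mixing. Both give sufficient noise levels. To our knowledge, the exact profile (1) was not known.

For a single locally private observation, Kairouz et al. [18] showed that a binary mechanism maximizes total variation. Ghazi et al. [19] treat general $f$-divergences. The sign rule is a sequential version of the binary mechanism.

Our proofs borrow the rearrangement inequality of Lorentz and Tchen [20], [21], the comparison of comonotone vectors by directionally convex functions (see [22]), and Gaussian interpolation in the style of Gordon and Kahane [23], [24]. The overlap argument behind (4) is the advanced joint convexity of Balle et al. [14]. The new step is to show that the adaptive value function stays in $\mathcal W$ under both releases and transitions.

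## 7 Conclusions

We determined the exact worst-case privacy profile of the initial state of a Markov chain under adaptive private releases. In the range of Corollary 2, the cost of temporal correlation is the square root of the mixing time, up to a logarithmic factor in $1/\delta$. An exact two-sided profile, and an exact treatment of approximate DP under replacement adjacency, remain open.

## Appendix A: Proof of Lemma 1

The channel $M^S$ with $S=\{x:z_x>0\}$ attains $(\mathsf RW)(z)$, so only the upper bound needs proof. Put $\sigma_x=1$ on $S$ and $\sigma_x=-1$ elsewhere. Being convex and homogeneous, $W$ is subadditive and Lipschitz.

Write $Y^\uparrow$ for the nondecreasing quantile function of a random variable $Y$. We use the following result.

**Lorentz–Tchen inequality [20], [21].** *If $W$ is continuous and supermodular and $Y$ is a bounded random vector, then*
$$\mathbb EW(Y)\le\int_0^1W(Y_1^\uparrow(u),\dots,Y_n^\uparrow(u))\,du.$$

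For Lipschitz $W$, truncation extends this to integrable $Y$.

**Lemma 4.** *Let $\nu$ be a probability measure. Let $L_x$ be the density of the $\nu$-absolutely continuous part of $M_x$, viewed as a random variable under $\nu$. Suppose that $\ell\ge0$ is nondecreasing on $(0,1)$, and that $\int_0^uL_x^\uparrow\ge\int_0^u\ell$ for all $x$ and $u$. Then*
$$\int W(z\circ M(r))\,dr\le\int_0^1W\big(\ell(u)z^+-\ell(1-u)z^-\big)du+\Big(1-\int_0^1\ell\Big)\big(W(z^+)+W(-z^-)\big).\tag{6}$$

*Proof.* Put $c_x=W(z_x\mathbf e_x)$ and $G(y)=W(z\circ y)-\sum_xc_xy_x$. The function $G$ is convex, homogeneous and Lipschitz. By subadditivity of $W$, it is nonincreasing in each coordinate, so $G\le0$ on $\mathbb R^n_+$. Discarding the part that is singular to $\nu$ gives
$$\int W(z\circ M(r))\,dr=\sum_xc_x+\int G(M(r))\,dr\le\sum_xc_x+\mathbb E_\nu G(L).$$

For $x\in S$, define $y_x(u)=L_x^\uparrow(u)$ and $y_x^*(u)=\ell(u)$. For $x\notin S$, define $y_x(u)=L^\uparrow_x(1-u)$ and $y^*_x(u)=\ell(1-u)$. Then $z_xy_x(u)$ is almost everywhere the quantile function of $z_xL_x$. The Lorentz–Tchen inequality gives $\mathbb E_\nu G(L)\le\int G(y(u))\,du$, since the linear part of $G$ has the same integral on both sides.

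We claim that $\int G(y(u))\,du\le\int G(y^*(u))\,du$. Convolution with a smooth, compactly supported probability density approximates $G$ uniformly. It preserves convexity, monotonicity, the Lipschitz bound and the signs of second differences. For this claim we may therefore assume that $G$ is smooth.

By (2), $\sigma_x\sigma_{x'}\partial_x\partial_{x'}G\ge0$ for all $x,x'$. Each $\sigma_{x'}y_{x'}(u)$ is nondecreasing in $u$, hence so is $\sigma_x\partial_xG(y(u))$. Convexity gives
$$\int\big[G(y^*)-G(y)\big]du\ge\sum_x\int-\partial_xG(y(u))\,\big(y_x(u)-y^*_x(u)\big)\,du.$$
Substitute $u\mapsto1-u$ in the terms with $x\notin S$. Every term then has the form $\int h\,(L_x^\uparrow-\ell)$, where $h$ is bounded, nonnegative and nonincreasing. Such an $h$ is almost everywhere a nonnegative mixture of indicators of intervals $(0,u)$. Each term is thus nonnegative by hypothesis, and the claim follows.

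We have bounded the left side of (6) by
$$\sum_xc_x+\int G(y^*(u))\,du=\int W(z\circ y^*(u))\,du+\Big(1-\int\ell\Big)\sum_xc_x.$$
Here $\int\ell\le\int L_x^\uparrow\le1$. Taking the base point in (2) to be $0$ or $-v-w$ shows that $W$ is superadditive on $\mathbb R^n_+$ and on $-\mathbb R^n_+$. Hence $\sum_xc_x\le W(z^+)+W(-z^-)$, which proves (6). ∎

**Class (A).** Consider the randomized test that accepts $\nu$ on the lowest $u$-fraction of the values of $L_x$ and rejects it elsewhere, including on the singular part. Its type I error is $1-u$, and its type II error is $\int_0^uL_x^\uparrow$. Therefore
$$\int_0^uL^\uparrow_x\ge f(1-u)=\int_0^u\ell.$$
Lemma 4 applies, and the right side of (6) is $(\mathsf RW)(z)$.

**Class (P).** Let $c=\int\min_xM_x(r)\,dr\in[e^{-\epsilon},1]$ and $\nu=c^{-1}\min_xM_x$. Each $L_x$ takes values in $[c,ce^\epsilon]$ and has mean $1$. Let $\ell$ be the nondecreasing function with values in $\{c,ce^\epsilon\}$ and integral $1$. Then
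$$\int_0^uL_x^\uparrow\ge\max\{cu,\ 1-ce^\epsilon(1-u)\}=\int_0^u\ell.$$
So (6) holds, and its last term is zero.

The ratio $\ell(u)/\ell(1-u)$ lies in $[e^{-\epsilon},e^\epsilon]$. Hence there are $k_{\pm1}(u)\ge0$ with
$$(\ell(u),\ell(1-u))=\sum_{r=\pm1}k_r(u)\,(p(r),q(r)).$$
The two vectors $(p(r),q(r))$ are linearly independent and sum to $(1,1)$, so integration gives $\int k_r=1$. By subadditivity, the right side of (6) is at most
$$\sum_r\int k_r(u)W(\Phi_r(z))\,du=(\mathsf RW)(z).$$

**Class (G).** Put $\theta_x^*=\sigma_x\epsilon/2\in\mathbb R$. Let $Y$ and $Y^*$ be independent centered Gaussian vectors with covariances $C_{xx'}=\langle\theta_x,\theta_{x'}\rangle$ and $C^*_{xx'}=\theta^*_x\theta^*_{x'}$. Define $\Gamma(y)=W(z\circ(e^{y_x})_x)$ and
$$\psi(s)=\mathbb E\,\Gamma\Big(\sqrt{1-s}\,Y+\sqrt s\,Y^*-\tfrac12\operatorname{diag}\big((1-s)C+sC^*\big)\Big).$$
Taking densities with respect to the standard Gaussian shows that $\psi(0)=\int W(z\circ M(r))\,dr$ and $\psi(1)=(\mathsf RW)(z)$.

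We have $\Gamma(y+c\mathbf 1)=e^c\Gamma(y)$, and $\Gamma$ is supermodular in the variables $\sigma_xy_x$. Compactly supported mollification preserves both properties. By dominated convergence, we may thus assume that $\Gamma$ is smooth, with derivatives of at most exponential growth.

The first property gives $\sum_{x'}\partial_x\partial_{x'}\Gamma=\partial_x\Gamma$. With $D=C^*-C$, Gaussian integration by parts yields, for $0<s<1$,
$$\psi'(s)=\tfrac12\sum_{x,x'}D_{xx'}\mathbb E\,\partial_x\partial_{x'}\Gamma-\tfrac12\sum_xD_{xx}\mathbb E\,\partial_x\Gamma
=\tfrac14\sum_{x\ne x'}\big(\|\theta_x-\theta_{x'}\|^2-|\theta_x^*-\theta_{x'}^*|^2\big)\,\mathbb E\,\partial_x\partial_{x'}\Gamma.$$
If $\sigma_x=\sigma_{x'}$, both factors of a term are nonnegative. Otherwise both are nonpositive. Hence $\psi(0)\le\psi(1)$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* A convex function of $\sum_xz_x$ satisfies (2), so $W_0\in\mathcal W$. A nonnegative matrix maps nonnegative increments to nonnegative increments. Thus $W(\,\cdot\,A)$ inherits (2), as well as convexity and homogeneity.

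The function $\mathsf RW$ is finite and homogeneous. Each $\Phi_r$ acts on the coordinates by a nondecreasing function, so it commutes with $\vee$ and $\wedge$. Hence $z\mapsto W(\Phi_r(z))$ is supermodular, and so is its integral $\mathsf RW$. By Lemma 1, $\mathsf RW$ is a pointwise maximum of convex functions, so it is convex. ∎

*Proof of Theorem 1.* We prove a more general upper bound. Let $J\subseteq\{0,\dots,m\}$, and fix vectors $g_k\ge0$ for $k\notin J$. For an analyst who releases only the indices in $J$, consider the signed measure
$$A\mapsto\sum_x\mu_x\,\mathbb E\Big[\mathbf 1\{\text{transcript}\in A\}\prod_{k\notin J}g_k(X_k)\ \Big|\ X_0=x\Big].$$
We claim that its positive part has mass at most
$$(\mathsf O_0\mathsf P_1\mathsf O_1\cdots\mathsf P_m\mathsf O_mW_0)(\mu),$$
where $\mathsf O_k=\mathsf R_k$ for $k\in J$, and $(\mathsf O_kW)(z)=W(z\circ g_k)$ for $k\notin J$.

We use induction on $|J|$. For $J=\emptyset$ there is equality. Otherwise, suppose the analyst starts with index $j$ and channel $M$. After output $r$, we have an instance with index set $J\setminus\{j\}$ and $g_j=M(r)$. The positive mass of the original instance is the integral over $r$ of the positive masses of these instances.

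Let $U=\mathsf P_{j+1}\mathsf O_{j+1}\cdots\mathsf P_m\mathsf O_mW_0$. It lies in $\mathcal W$ by Lemma 2. The functional $W\mapsto(\mathsf O_0\mathsf P_1\cdots\mathsf O_{j-1}\mathsf P_jW)(\mu)$ is integration against a positive measure $\omega$ on $\mathbb R^n$, which does not depend on $r$. By induction, Tonelli's theorem and Lemma 1, the positive mass is at most
$$\int\!\!\int U(z\circ M(r))\,dr\,\omega(dz)\le\int(\mathsf R_jU)(z)\,\omega(dz).$$
This proves the claim. The case $J=\{0,\dots,m\}$ is the upper bound in (1).

Under the sign rule, induction on $k$ shows that $z_{k,y}$ is the $\mu$-weighted density of observing $r_0,\dots,r_{k-1}$ with $X_k=y$. The density of $\sum_x\mu_xQ_x$ is therefore the coordinate sum of $\Phi_{r_m}(z_m)$. Integrating its positive part gives the right side of (1). ∎

## Appendix C: Proof of Theorem 2

A profile $F$, or a supremum of profiles, is convex, nonincreasing, nonnegative and Lipschitz, with $F(0)=1$. Therefore
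$$F(\lambda)=F(\infty)+\int_{(0,\infty)}(1-\lambda/y)_+\,y\,F''(dy).$$
Let $e^{Z_F}$ have law $yF''(dy)$ on $(0,\infty)$ and mass $F(\infty)$ at $\infty$. This is the representation used in Section 3.3. It gives
$$(B\star F)(\lambda)=\mathbb EB(\lambda e^{-Z_F})=\mathbb EF(\lambda e^{-Z_B}).\tag{7}$$

Fix a chronological analyst. Let $A_a,A_b$ be the densities of the transcript before time $t$ under the two hypotheses. Given $l^t$ and this transcript, the future is still the forward chain started at $l^t$. A past transcript with $A_a>0$ thus contributes to $H_\lambda(Q_a,Q_b)$ at most
$$A_aF(\lambda A_b/A_a)=\mathbb E(A_a-\lambda e^{-Z_F}A_b)_+.$$
One with $A_a=0$ contributes nothing. Integrating gives $H_\lambda(Q_a,Q_b)\le\mathbb EB(\lambda e^{-Z_F})$, so $\Delta\le B\star F$. Inequality (3) follows from $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$.

For fixed channels with one-sided profiles $B_0$ and $F_0$, the same computation is an identity. Hence $\Delta\ge B_0\star F_0$.

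*Part 1.* Use $M^{\{1\}}$ at every time. If the two coordinates of $z$ have opposite signs, this is the channel of the sign rule up to relabeling the outputs. Otherwise $z$ lies in $\mathbb R_+^2$ or $-\mathbb R_+^2$. There every $W\in\mathcal W$ is both subadditive and superadditive, hence linear, and all channels give the same value. So $M^{\{1\}}$ always attains the maximum in Lemma 1. It follows that $B_0=B$ and $F_0=F$.

*Part 2.* Consider either side of $t$, and index its releases by $k$ as in Theorem 1. Let $w_k$ be the difference of the laws of the $k$-th released value under $l^t=a$ and $l^t=b$. We compare the sign rule with the fixed sets $\{x:w_{k,x}>0\}$.

For either rule, let $\sigma_k\in\{\pm1\}^n$ be the sign vector of the $k$-th set. Let $y_k$ be $2^k$ times the signed density vector before that release. Output $r_k$ replaces $y_k$ by $y_k+r_k\eta_k\,y_k\circ\sigma_k$, and transitions preserve coordinate sums. The profile is therefore
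$$\mathbb E\Big(1-\lambda+\sum_kr_k\eta_k\langle y_k,\sigma_k\rangle\Big)_+,$$
where the $r_k$ are independent uniform signs.

Suppose $|\log\lambda|\le\bar\epsilon$. Then $\|y_0-w_0\|_1=|\lambda-1|=O(\bar\epsilon)$ and $\|y_k\|_1=O(1)$. Each release moves $y_k$ by $\eta_k\|y_k\|_1$, and transitions do not increase the $\ell_1$ norm. Hence $\|y_k-w_k\|_1=O(\bar\epsilon)$. Under both rules, $\langle y_k,\sigma_k\rangle=\|w_k\|_1+O(\bar\epsilon)$, so the two profiles differ by $O(\bar\epsilon^{\,2})$.

If $|\log\lambda|>\bar\epsilon$, both profiles equal $(1-\lambda)_+$, because all likelihood ratios lie in $[e^{-\bar\epsilon},e^{\bar\epsilon}]$. Thus $B-B_0$ and $F-F_0$ are uniformly $O(\bar\epsilon^{\,2})$. By (7), so is $B\star F-B_0\star F_0$.

*Part 3.* Suppose $(B\star F)(e^\alpha)>0$. Then $B(e^{\alpha_1})>0$ and $F(e^{\alpha_2})>0$ for some $\alpha_1+\alpha_2=\alpha$. So there are a past transcript and a future transcript with likelihood ratios above $e^{\alpha_1}$ and $e^{\alpha_2}$. Fix in advance the channels that occur in these two transcripts. The combined output then has ratio above $e^\alpha$, so $\Delta(e^\alpha)>0$. ∎

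## Appendix D: Proof of Theorem 3

At the start of step $k$ we have $v-w=z_k$, so the algorithm runs the sign rule. At the end, $\sum_yv_y$ is the density of the transcript under $\pi$. Likewise, $\sum_yw_y$ is $\lambda$ times its density under $\pi'$. The transcript is drawn under $\pi$, so the mean output is $\int(\sum_yv_y-\sum_yw_y)_+=V$.

The output lies in $[0,1]$, so its variance is at most $V$. For $N$ runs, Bernstein's inequality bounds the probability of an error above $\gamma\max(V,\delta)$ by $2\exp(-N\gamma^2\max(V,\delta)/3)$. This is at most $\beta$. ∎

## Appendix E: Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* In each class, a measure-preserving involution of the outputs exchanges $p$ and $q$. Pair each output with its image, and write $p\ge q\ge0$ for the two density values. Put
$$y=zP,\qquad c=(p-q)(z^+P\wedge z^-P),\qquad y'=py^+-qy^-,\qquad y''=qy^+-py^-.$$
The pair contributes $W(y')+W(y'')$ to $(\mathsf{PR}W)(z)$. It contributes $W(y'+c)+W(y''-c)$ to $(\mathsf{RP}W)(z)$. Since $c\ge0$ and $y'\ge y''$, the lemma follows from (2) with base point $y''-c$ and increments $c$ and $y'-y''+c$. ∎

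*Proof of Theorem 4, part 2.* Let $P$ be $P^F$ or $P^B$.

**Step 1: Blocks.** We have $\mathsf PW_0=W_0$, and subadditivity gives $\mathsf RW\ge W$ on $\mathcal W$. Both operators preserve order. By Corollary 1, the corresponding one-sided profile is at most $((\mathsf{RP})^{j\tau}W_0)(\mathbf e_a-\lambda\mathbf e_b)$ for large $j$. Lemmas 2 and 3 give
$$(\mathsf{RP})^{j\tau}W_0\le U_j:=(\mathsf R^\tau\mathsf P^\tau)^jW_0.$$
Also $U_j(z)\le\sum_xz_x^+$, since $W_0$ satisfies this bound and both operators preserve it.

**Step 2: Parameters.** Put $\rho=\tau\epsilon^2$, and define
$$\kappa^{-1}=\sqrt{2\rho/\Lambda}+2\rho,\qquad\lambda_0=e^{(\kappa+1)\rho},\qquad K=2(2\lambda_0-1)^\kappa.$$
Then $\kappa\rho\le1/2$. We claim that
$$\lambda_0^{\kappa/2}\le2(2-1/\lambda_0)^\kappa,\quad\text{equivalently}\quad\lambda_0^{3\kappa/2}\le K.\tag{8}$$
If $\rho\le2/5$, then $s=\sqrt{\lambda_0}\le e^{0.45}<(1+\sqrt5)/2$. Thus $(s-1)(s^2-s-1)\le0$, which says that $s\le2-s^{-2}$. If $\rho>2/5$, then $\kappa<5/4$, so $\kappa(\kappa+1)\rho/2\le9/16<\log2$. In both cases (8) follows.

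Let $Z=\log(p^{\otimes\tau}/q^{\otimes\tau})$ under $p^{\otimes\tau}$. In both classes,
$$\int p^{\kappa+1}q^{-\kappa}\le e^{\kappa(\kappa+1)\epsilon^2/2}.$$
For (G) this is an identity. For (P) it is the fact that $\epsilon$-DP implies $\frac12\epsilon^2$-zCDP [25]. Hence $\mathbb Ee^{\kappa Z}\le\lambda_0^{\kappa/2}$.

**Step 3: Induction.** We show that, for all probability vectors $\pi,\pi'$ and all $\lambda>0$,
$$U_j(\pi-\lambda\pi')\le K\lambda^{-\kappa}.\tag{9}$$
For $j=0$, the left side is $(1-\lambda)_+\le\lambda^{-\kappa}$.

Assume (9) for $j$. By convexity, it suffices to prove it for $j+1$ with $\pi=\mathbf e_x$ and $\pi'=\mathbf e_y$. If $x=y$, the left side is at most $(1-\lambda)_+$. If $x\ne y$, homogeneity gives
$$U_{j+1}(\mathbf e_x-\lambda\mathbf e_y)=\mathbb E\,g(\lambda e^{-Z}),\qquad g(s)=U_j\big(P^\tau(x,\cdot)-sP^\tau(y,\cdot)\big).$$
The two rows overlap in mass at least $1/2$. So they equal $(\pi_0+\pi_1)/2$ and $(\pi_0+\pi_2)/2$ for some probability vectors $\pi_0,\pi_1,\pi_2$. For $s\ge\lambda_0$,
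$$P^\tau(x,\cdot)-sP^\tau(y,\cdot)=\tfrac12\Big(\pi_1-(2s-1)\,\frac{(s-1)\pi_0+s\pi_2}{2s-1}\Big).$$
The fraction is a probability vector, so the induction hypothesis gives
$$g(s)\le\Big(\frac{2\lambda_0-1}{2s-1}\Big)^\kappa\le(\lambda_0/s)^\kappa.$$
For $s<\lambda_0$, we have $g(s)\le1\le(\lambda_0/s)^\kappa$ as well. By (8),
$$\mathbb Eg(\lambda e^{-Z})\le\lambda_0^\kappa\lambda^{-\kappa}\,\mathbb Ee^{\kappa Z}\le K\lambda^{-\kappa}.$$
This proves (9).

**Step 4: Conclusion.** Since $2\lambda_0-1\le\lambda_0^2$, both $F(e^\alpha)$ and $B(e^\alpha)$ are at most $2e^{-\kappa(\alpha-2(\kappa+1)\rho)}$. This equals $\delta/2$ at
$$\alpha=2(\kappa+1)\rho+\Lambda/\kappa\le2\sqrt{2\rho\Lambda}+2\rho(\Lambda+1).$$
Inequality (3) now gives (4).

*Proof of part 3.* One of the two matrices, call it $P$, has rows $a\ne b$ that are at distance more than $1/2$ in $P^{\tau-1}$. Transitions do not increase total variation, so the same holds in $P^k$ for $0\le k<\tau$.

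Take $T=\tau$, with $t=1$ if $P=P^F$ and $t=T$ otherwise. Let $X_k$ be the value at distance $k$ from $t$. Release it through $M^{S_k}$, where $S_k=\{x:P^k(a,x)>P^k(b,x)\}$, and let $\sigma_k$ be the sign vector of $S_k$. Write $\mathbb E_a,\mathbb E_b$ for expectations under the two hypotheses. Then
$$\sum_k\big(\mathbb E_a\sigma_k(X_k)-\mathbb E_b\sigma_k(X_k)\big)\ge\tau.$$

Let $\xi$ be the minimum in (5), and put $\beta=\xi/(\eta\tau)$. Then $\beta\le1$ and $\beta^2\tau\le\Lambda/2$. Define $h=\prod_k(1+\beta r_k)\ge0$. Given the trajectory, $h$ has mean $\prod_k(1+\beta\eta\sigma_k(X_k))$. This differs from $1+\beta\eta\sum_k\sigma_k(X_k)$ by at most $e^\xi-1-\xi$, which is at most $\xi/4$ because $\xi\le2/5$. Consequently,
$$\mathbb E_ah-\mathbb E_bh\ge\xi/2,\qquad\mathbb E_bh\le e^\xi,\qquad\mathbb E_ah^2\le(1+\beta^2+2\beta\eta)^\tau\le e^{\beta^2\tau+2\xi}.$$

Suppose $H_{e^\alpha}(Q_a,Q_b)\le\delta$ with $\alpha\ge0$. The measure $(Q_a-e^\alpha Q_b)_+$ is dominated by $Q_a$ and has mass at most $\delta$. By the Cauchy–Schwarz inequality,
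$$\xi/2\le(e^\alpha-1)\mathbb E_bh+\sqrt{\delta\,\mathbb E_ah^2}\le e^\xi\big(e^\alpha-1+(4\delta)^{1/4}\big).$$
Since $e^\xi\le3/2$, this gives (5). For $\delta=0$, the square-root term vanishes and the same argument applies.

*Proof of part 1.* The largest total variation distance between rows of $P^k$ is submultiplicative in $k$. If $\tau=\infty$, it therefore equals $1$ for all $k$, for one of the two matrices. There are finitely many pairs of rows, and their distances are nonincreasing. So one pair $a,b$ has disjoint supports in every $P^k$.

With the sets $S_k$ above, the outputs have laws $p^{\otimes T}$ and $q^{\otimes T}$. Since $p\ne q$, for every fixed $\lambda$ we have $H_\lambda(p^{\otimes T},q^{\otimes T})\to1$ as $T\to\infty$. ∎

## Appendix F: Proof of Corollary 2

The assumptions give $\Lambda>14$ and $\tau\Lambda\ge\Lambda^2/2>98$. At $\epsilon=\alpha/(6\sqrt{\tau\Lambda})$, the right side of (4) is
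$$\tfrac{2\sqrt2}{3}\alpha+\tfrac19(1+1/\Lambda)\alpha^2<\alpha.$$
This proves the lower bound on $\epsilon^*$.

Conversely, suppose $\mathrm{TPL}^*_\delta\le\alpha$. We have $e^\alpha-1\le1.03\alpha$ and $(4\delta)^{1/4}\le\alpha$. So the minimum in (5) is at most $6.09\alpha<2/5$. Since $\Lambda\le2\tau$, that minimum equals $\eta\sqrt{\tau\Lambda/2}$. Hence $\eta\le8.7\alpha/\sqrt{\tau\Lambda}<0.05$, and
$$\epsilon=2\operatorname{artanh}\eta\le\frac{2\eta}{1-\eta^2}\le\frac{18\alpha}{\sqrt{\tau\Lambda}}.$$

For $\delta=0$, inequality (5) gives $\eta\le3.09\alpha/\tau<0.16$. The same estimate of $\operatorname{artanh}$ gives $\epsilon\le7\alpha/\tau$. ∎
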